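# KEEPING A MIXED-INTEGER FORMULATION "OPTIMAL" UNDER BRANCHING CAN REQUIRE EXPONENTIAL SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper compares two standards for a mixed-integer formulation: that its relaxation be as tight as possible at the root of a branch-and-bound tree, and that it be so at every node. We show that there are finite sets, in growing dimension, with polynomial-size formulations of the first kind, for which every binary tree separating their points has a node whose convex hull requires size exponential in a fixed power of the dimension. The bound holds for linear or semidefinite relaxations chosen separately at each node, and it tolerates an inverse-polynomial error. It also answers negatively a question of Pashkovich and Weltge on hidden vertices. By contrast, for bounded rational 0-1 models of functions of one variable, tightness can be kept at polynomial cost under a prescribed branching order.

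## 1. Formulations: Optimal at the Root and Optimal at Every Node

This paper asks whether a compact formulation with the best possible relaxation can always be replaced by a compact formulation that retains this property as branching proceeds. The answer is negative, even if the branching rule is chosen freely and the problem is reformulated at every node.

This first section makes the question precise and states the main theorem. Section 2 gives a positive result for functions of one variable. Sections 3 and 4 construct and analyze the example, and Section 5 derives the consequences for branching.

Following Meyer [13], a *mixed-integer minimization model* (MIMM) for $f:\mathbb R^D\to(-\infty,+\infty]$ is a representation

$$f(x)=\min_y\{cy:\ Ay+\hat Ax\ge b,\ \ y_i\text{ integer for } i\in I\}. \tag{1.1}$$

The minimum is assumed to be attained when the constraints are feasible, and is $+\infty$ otherwise. The MIMM is *relaxation-optimal* if deleting the integrality conditions yields the convex envelope of $f$. A *formulation of a set* $V$ is a MIMM for the function equal to $0$ on $V$ and $+\infty$ elsewhere.

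Meyer showed that his compact model for economy-of-scale functions is relaxation-optimal, and that it remains so when further integer bounds are imposed on its integer variables [13, Section 3]. These properties became known as *sharpness* and *hereditary sharpness* [9, 10]; see also [2, 17].

A small example shows the difference. The set $\{0,1,2\}$ has the formulation

$$x=y_1+2y_2,\qquad x\le 2,\qquad 2y_1+2y_2\le3,\qquad y_1,y_2\in\{0,1\}.$$

Its relaxation allows exactly $x\in[0,2]$. At the node $y_1=1$, however, the only feasible value is $x=1$, while the relaxation allows all of $[1,2]$. Replacing the third constraint by $y_1+y_2\le1$ removes the defect.

Such a repair is available in two general cases. For an explicitly listed union of polytopes one may use the disjunctive formulation [1]. For $V\subseteq\{0,1\}^D$ one may take any linear description of $\operatorname{conv}V$ and branch on $x$, since each node is then a face.

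To rule out every repair, we use a notion of branching that does not refer to a formulation. A *branching tree* for a finite set $V$ is a finite rooted tree with a set $S_\nu\subseteq V$ at each node $\nu$, such that

* the set at the root is $V$;
* the set at an interior node is the union of the sets at its children, which may overlap;
* the set at a leaf has at most one point.

Any finite branch-and-bound tree for a formulation of $V$, continued until all integer variables are fixed, gives a branching tree. One takes $S_\nu$ to be the set of $x$ that are integer-feasible at $\nu$. At a leaf this set is convex, so it has at most one point. Branching on general disjunctions or on $x$ itself, and the addition of valid cuts, are all covered.

For a set $K$, let $\operatorname{size}(K)$ be the least $m$ such that $K$ is an affine image of the solution set of some linear equations and one linear matrix inequality of order $m$. Real coefficients are allowed. A system of $m$ linear inequalities is the diagonal case. Size does not increase under affine maps or added equations, and it increases by at most $k$ when $k$ linear inequalities are added. Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $\mathbb B$ is its unit ball.

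**Theorem 1.1:** There is a constant $c>0$ such that, for every sufficiently large $n$, there is a finite set $V\subset[-1,2]^D$, with $D=O(n^7)$, having the following properties.

(a) $V$ is the vertex set of $\operatorname{conv}V$. It has a relaxation-optimal mixed 0-1 formulation in which the numbers of variables and constraints, and the magnitudes of the integer coefficients, are polynomial in $n$.

(b) Every branching tree for $V$ with at most $2^n$ children per node has a node $\nu$ such that

$$S_\nu\subseteq K\subseteq\operatorname{conv}S_\nu+D^{-14}\,\mathbb B\quad\text{implies}\quad \operatorname{size}(K)\ge2^{cn}.$$

The usual lower bounds for extended formulations [5, 15] and mixed-integer formulations [3] concern sets whose convex hull is already difficult at the root. Here the root is easy, and the lower bound must apply to subsets chosen by the modeller. The closest earlier work known to us is that of Pashkovich and Weltge [14], whose question is answered in Section 5.

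## 2. The Single-Variable Case

For functions of one variable, the setting of [13], the difficulty can be avoided by imposing bounds on $x$ at breakpoints of the envelope.

**Theorem 2.1:** Let a function $f\not\equiv+\infty$ of one variable have a relaxation-optimal MIMM with rational data of encoding length $L$. Suppose that its integer variables are 0-1 and that its constraints include finite bounds on $x$ and on all other variables. Then $f$ has a MIMM of encoding length polynomial in $L$, with an ordered list of 0-1 variables, that is relaxation-optimal at every node obtained by fixing an initial segment of the list.

**Proof:** Let $g$ be the envelope, with breakpoints $\alpha_0<\dots<\alpha_p$, including the ends of its domain. The case $p=0$ is trivial, and we may take $\alpha_0=0$. The points $(\alpha_i,g(\alpha_i))$ are extreme points of the convex hull of the epigraph of $f$, so $f(\alpha_i)=g(\alpha_i)$ (compare [13, Theorem 1.1]).

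The $\alpha_i$ are coordinates of vertices of the relaxation. Hence there is a $k$, polynomial in $L$, such that $2^{-k}\alpha_p$ is smaller than every gap between them. Read $\delta\in\{0,1\}^k$ as a binary fraction in $[0,1)$, and assign to it the piece $[\alpha_i,\alpha_{i+1}]$ with $\alpha_i\le\alpha_p\delta<\alpha_{i+1}$. Every piece is assigned to some $\delta$. The pieces assigned to the completions of a prefix $\delta_1,\dots,\delta_j$ form an interval $[l_j,r_j]$ whose ends are breakpoints.

These ends can be computed from the prefix in polynomial time. At a given point, one finds the right-hand tangent of $g$, and then its interval of contact, by linear programming. The binary digits of their numerators and denominators are therefore outputs of a polynomial-size Boolean circuit.

Represent each gate by a continuous variable and the usual linear inequalities, which force its correct value when the inputs are 0-1 (see [18]). Linearize the products of the output digits with $x$ in the same way. This gives linear expressions $\lambda_j,\rho_j$ that are positive multiples of $x-l_j$ and $r_j-x$ whenever $\delta_1,\dots,\delta_j$ are integer.

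The new model minimizes $t$ subject to the following conditions:

1. $t\ge g(x)$, expressed by a copy of the original relaxation.
2. $\lambda_j,\rho_j\ge0$ for $j=1,\dots,k$.
3. If $\theta_1=1$, then $(x,y)$ satisfies the original constraints and $t\ge cy$.
4. If $\theta_1=0$, then $\lambda_k\le0$ when $\theta_2=0$, and $\rho_k\le0$ when $\theta_2=1$.

Here $\theta_1,\theta_2$ are 0-1 variables, and conditions 3 and 4 are written with "big-M" constants of polynomial length. Since $f=g$ at breakpoints, this is a MIMM for $f$. List the integer variables in the order $\delta$, the integer components of $y$, $\theta_1$, $\theta_2$.

If $\theta_1=1$ has been fixed, then $\theta_2$ is immaterial and the relaxation is exact. It is also exact when all integer variables are fixed. At any other node, let $\delta_1,\dots,\delta_j$ be the fixed part of $\delta$. By condition 4, the node's function equals $g$ at every breakpoint in $[l_j,r_j]$, so its envelope is at most $g$ on that interval. By conditions 1 and 2, the relaxation is at least $g$ there and is $+\infty$ elsewhere. The relaxation is therefore the envelope. ∎

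## 3. A Compact Formulation

The set $V$ will consist of the slightly displaced vertices of many cubes. The displacements contain products $z_iz_{i'}$ of 0-1 variables. Such products have an easy side, described by $z_iz_{i'}\le\min(z_i,z_{i'})$, and a difficult side, which encodes the maximum cut problem. We turn the difficult side toward a vertex of another cube, where it stays hidden as long as that vertex is present. A large subset with a small description must then contain many of the hiding vertices. These are arranged to include a code, and a set containing that code can have a small description only if it is larger still.

Fix $\ell=10^6$, and put $w=\ell n$ and $N=\ell w$. We always take $n$ sufficiently large. A set of 0-1 vectors *shatters* a set of coordinates if every pattern occurs on those coordinates. By Sauer's lemma [16], any subset of $\{0,1\}^M$ with more than $\sum_{i<k}\binom Mi$ elements shatters some $k$ coordinates.

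The next two lemmas are of standard types, and are proved in Appendices A and B.

**Lemma 3.1:** There are triples $e_1,\dots,e_N\subseteq\{1,\dots,n\}$ such that, for a constant $\kappa>0$:

(i) the incidence vectors of any $\kappa n$ or fewer of them are linearly independent over $\mathbb F_2$;

(ii) every set of at least $n/10$ elements contains at least $N/4000$ of them.

**Lemma 3.2:** There are $q=\Theta(n^4)$ linear maps $L_s:\mathbb F_2^w\to\mathbb F_2^n$ such that, whenever $U\subseteq\mathbb F_2^w$ and $|U|\ge2^n$, some image $L_s(U)$ shatters at least $n/10$ coordinates.

Define $\psi_s:\mathbb F_2^w\to\mathbb F_2^N$ by $\psi_s(b)_k=\sum_{i\in e_k}L_s(b)_i$. Each coordinate of $\psi_s(b)$ is the parity of a fixed subset of the entries of $b$.

Divide $\{1,\dots,N\}$ into *windows* $W_1,\dots,W_\ell$ of length $w$. A *type* is a triple $\tau=(j,p,s)$, where $j$ indexes a window, $p$ is a pair of coordinates outside $W_j$, and $s$ indexes a map $L_s$. A *block* is a pair $\beta=(\sigma,\tau)$, where $\sigma\in\{0,1\}$ is its *side*.

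A vector $x\in\mathbb R^D$ will have a component $x^\beta=(x_0^\beta,\dots,x_N^\beta)$ for each block. Thus $100N^2\le D=O(n^7)$. Let

$$\Gamma=\{u\in\mathbb R^{N+1}:\ u_k\ge0,\ \ u_0-u_k\ge0\ \ (k=1,\dots,N)\}$$

be the cone generated by the vectors $(1,z)$, $z\in\{0,1\}^N$. For $v\in\{0,1\}^N$, put

$$H_v(u)=\sum_{k:\,v_k=0}u_k+\sum_{k:\,v_k=1}(u_0-u_k).$$

Then $H_v(1,z)$ is the Hamming distance from $v$ to $z$, and the coefficients of $H_v$ have magnitude at most $N$.

Write $z(R)=\sum_{i\in R}z_i$, and for integers $t\ge0$ let

$$\varphi(t)=\sum_{h=2,4,\dots}(t-h)_+,\qquad \varphi'(t)=\sum_{h=1,3,\dots}(t-h)_+ .$$

Note that $\varphi(t)+\varphi'(t)=\binom t2$. For a type $\tau=(j,p,s)$, let $T_k\subseteq W_j$ be the set whose parity gives coordinate $k$ of $\psi_s(z|_{W_j})$. Define $\Phi^\tau(z)\in\mathbb R^{N+1}$ by

$$\Phi^\tau_0(z)=\binom{z(W_j\cup p)}2,\qquad \Phi^\tau_k(z)=\varphi\big(z(T_k\cup p)\big). \tag{3.1}$$

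**Lemma 3.3:** (i) Each of $\Phi^\tau_k$ and $\Phi^\tau_0-\Phi^\tau_k$ is a sum of at most $N^2$ functions $(z(R)-h)_+$ with integer $h\ge1$. In particular, $\Phi^\tau(z)\in\Gamma$.

(ii) Let $p=\{i,i'\}$ and $b\in\{0,1\}^w$. There is an affine map $\Lambda:\mathbb R\to\mathbb R^{N+1}$, with slope of norm at most $D$, such that

$$\Phi^\tau(z)=\Lambda(z_i+z_{i'})+z_iz_{i'}\,(1,\psi_s(b))\qquad\text{whenever } z|_{W_j}=b. \tag{3.2}$$

**Proof:** For $\Phi^\tau_k$, statement (i) is the definition. The difference $\Phi_0^\tau-\Phi_k^\tau$ equals $\varphi'(z(T_k\cup p))$ plus the terms $(z(R)-1)_+$, where $R$ runs over the pairs in $W_j\cup p$ not contained in $T_k\cup p$.

For (ii), a function $g(t_0+z_i+z_{i'})$ is an affine function of $z_i+z_{i'}$ plus $z_iz_{i'}$ times

$$g(t_0+2)-2g(t_0+1)+g(t_0).$$

For $g(t)=\binom t2$ this second difference is 1. For $g=\varphi$ it is 1 if $t_0$ is odd and 0 otherwise, and $t_0=z(T_k)$ has parity $\psi_s(b)_k$. Each first difference is at most $N$, which gives the bound on the slope. ∎

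Put $\varepsilon=D^{-7}$. A *label* is a pair $a=(\beta,z)$ with $z\in\{0,1\}^N$. Let $Y(a)$ equal $(1,z)$ in block $\beta$ and zero elsewhere. If $\beta$ has side $\sigma$, obtain $X(a)$ from $Y(a)$ by placing $-\varepsilon\Phi^\tau(z)$ in block $(1-\sigma,\tau)$, for every type $\tau$. Then

$$\|X(a)-Y(a)\|\le\varepsilon D^2. \tag{3.3}$$

With $\omega(x)=\sum_\beta x_0^\beta$, we have $1-\varepsilon D^2\le\omega(X(a))\le1$. Define

$$V=\{X(a)/\omega(X(a)):\ a\text{ a label}\}.$$

**Theorem 3.4:** Distinct labels give distinct points of $V$, and $V$ has property (a) of Theorem 1.1.

**Proof:** By (3.3), the point with label $a$ is within $\varepsilon D^3$ of $Y(a)$. For $a=(\beta,z)$, the function $x_0^\beta-H_z(x^\beta)$ equals 1 at $Y(a)$ and is at most 0 at every other $Y(a')$. Passing to the points of $V$ changes these values by at most $\varepsilon D^4<1/2$. Thus the points are distinct, and all are vertices.

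Let $\mathcal C$ be the cone generated by the $X(a)$, and let $\mathcal C_0$ be the cone generated by the $Y(a)$. The latter is a product of copies of $\Gamma$. By Lemma 3.3(i), any $u=\sum\mu_aY(a)\in\mathcal C_0$ equals $\sum\mu_aX(a)+u'$ with $u'\in\mathcal C_0$ and $\omega(u')\le\omega(u)/2$. Iterating, and using the fact that $\mathcal C$ is closed, we obtain

$$\mathcal C_0\subseteq\mathcal C. \tag{3.4}$$

We next use the extension of Lovász [12]. Extend each nonzero term $(z(R)-h)_+$ to $u\in\Gamma$ as the sum of the $|R|-h$ smallest entries $u_i$, $i\in R$. This concave, positively homogeneous function equals

$$\max\Big\{(|R|-h)t-\sum_{i\in R}t_i:\ \ t_i\ge0,\ \ t_i\ge t-u_i\Big\}. \tag{3.5}$$

For each of the $2N$ linear forms $\gamma$ defining $\Gamma$, Lemma 3.3(i) then gives an extension $G^{\tau,\gamma}(u)$ of $\gamma(\Phi^\tau(z))$. We claim that $\mathcal C$ is the projection onto $x$ of the system

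$$\begin{gathered}x=u+u',\qquad u\in\mathcal C_0,\\ \gamma\big(u'^{(\sigma,\tau)}\big)+\varepsilon\sum_{\beta\text{ of side }1-\sigma}G^{\tau,\gamma}(u^\beta)\ge0\qquad\text{for all }\sigma,\tau,\gamma.\end{gathered} \tag{3.6}$$

The projection is a convex cone. It contains each $X(a)$, as is seen by taking $u=Y(a)$.

Conversely, take a solution of (3.6). Decompose each $u^\beta$ into its level sets, that is, as a non-negative combination of vectors $(1,z)$ with nested supports. Write the result as $u=\sum\mu_aY(a)$. One ordering of the coordinates sorts all members of a chain, so each $G^{\tau,\gamma}$ is additive over the decomposition. The inequalities in (3.6) now say that $x-\sum\mu_aX(a)\in\mathcal C_0$. Hence $x\in\mathcal C$ by (3.4).

By (3.5), the system (3.6) together with $\omega(x)=1$ is a linear description of $\operatorname{conv}V$ of polynomial size.

To describe $V$ itself, introduce 0-1 variables for $z$, for the choice of $\beta$, and for the value of each count occurring in (3.1). The coordinates of $X(\beta,z)$ are quadratic polynomials in these variables. Impose

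$$x=tX(\beta,z),\qquad 1\le t\le2,\qquad \omega(x)=1,$$

and linearize the products in the usual way. Adjoining (3.6) leaves the integer-feasible set equal to $V$ and makes the projected relaxation equal to $\operatorname{conv}V$. After multiplication by $D^7$, all coefficients are integers of polynomial magnitude. ∎

## 4. Subsets of the Vertices

In this section we show that *every* subset of $V$ whose cardinality lies in a certain range is difficult to describe.

A family of 0-1 vectors is *$t$-wise uniform* if a random member is uniformly distributed on every set of at most $t$ coordinates. We use the following result of Pelleriti and Pokutta [15, Example 1.2 and Corollary 3.6].

**Theorem 4.1** [15]**:** There are absolute constants $c_1,c_2>0$ with the following property. Let two families of vectors of length $M$ both be $2d$-wise uniform, where $d\ge1$. Suppose that $d_H(u,v)\ge\eta M$ for all $u$ in the first family and $v$ in the second, where $0<\eta\le1$ and $d_H$ is Hamming distance. Then the positive semidefinite rank $r$ of the matrix $(d_H(u,v)/M-\eta)_{u,v}$ satisfies

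$$c_2r^2\ge\eta\exp(c_1d\,\eta^{3/2}).$$

We also use the factorization theorem [18, 6], in the form given in [15, Theorem 2.4]. If affine functions are non-negative on $K$, then the matrix of their values at points of $K$ has positive semidefinite rank at most $\operatorname{size}(K)+1$.

The first consequence is that a small relaxation of a code cannot stay near the hull of few points. Fawzi [4] proved a statement of a similar kind for linear relaxations, in terms of width.

**Lemma 4.2:** There is a constant $c_3>0$ such that the following holds for sufficiently large $t$. Let $C\subseteq\mathbb F_2^M$ be a $t$-wise uniform subspace, and let $Z\subseteq\{0,1\}^M$ satisfy $|Z||C|\le2^{M/6}$. Suppose that $C\subseteq K$, and that every point of $K$ is within $1/8$, coordinatewise, of a point of $\operatorname{conv}Z$. Then $\operatorname{size}(K)\ge2^{c_3t}$.

**Proof:** A Hamming ball of radius $M/4$ has at most $2^{0.82M}$ points. Since $0.82+1/6<1$, some vector $\bar u$ is farther than $M/4$ from every point of $Z+C$. Every $u\in\bar u+C$ is then farther than $M/4$ from $Z$. The affine extension of $d_H(u,\cdot)$ is consequently at least $M/8$ on $K$. Both $C$ and $\bar u+C$ are $t$-wise uniform. Apply Theorem 4.1 with $\eta=1/8$, and then the factorization theorem. ∎

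**Lemma 4.3:** There is a constant $c_4>0$ with the following property. Let $K$ contain the vectors $\big((z_i)_i,(z_iz_{i'})_{i<i'}\big)$ for all $z\in\{0,1\}^n$, and let every point of $K$ be within $n^{-2}$, coordinatewise, of their convex hull. Then $\operatorname{size}(K)\ge2^{c_4n}$.

**Proof:** Apply Lemma 3.1 with $n'=\lfloor n/(1+2\ell^2)\rfloor$ in place of $n$, obtaining $N'=\ell^2n'$ triples $e'_k$. The vectors of parities of these triples form a $\lfloor\kappa n'\rfloor$-wise uniform subspace $C$, with $|C|\le2^{n'}$.

Among the $n$ variables choose distinct ones $\xi_i$ $(i\le n')$ and $\eta_k,\zeta_k$ $(k\le N')$, and put

$$Q=\sum_k\Big(\sum_{i\in e'_k}\xi_i-\eta_k-2\zeta_k\Big)^2 .$$

Using $z_i^2=z_i$, regard $Q$ as a linear form in the coordinates of $K$. The magnitudes of its coefficients sum to at most $36N'\le18n$.

Intersect $K$ with $Q=0$ and project onto $\eta$. The result contains $C$. Each point of the intersection is within $n^{-2}$ of the moment vector of a distribution on $\{0,1\}^n$, and that distribution has $\mathbf EQ\le18/n$. With probability at least $1-18/n$ we therefore have $Q=0$, and hence $\eta\in C$. The projection thus lies within $n^{-2}+18/n\le1/8$ of $\operatorname{conv}C$, coordinatewise. Apply Lemma 4.2 with $Z=C$. ∎

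For the rest of this section, identify the points of $V$ with their labels, and suppose that $S\subseteq V$ and

$$S\subseteq K\subseteq\operatorname{conv}S+\varepsilon^2\mathbb B. \tag{4.1}$$

Let $\beta$ be a block of side $\sigma$. Let $F$ be either $\{0,1\}^N$ or a subcube $\{z:z|_{W_j}=b\}$. To isolate the part of $K$ belonging to $\beta$ and $F$, define

$$K(\beta,F)=\{tx:\ x\in K,\ \tfrac12\le t\le1\}\ \cap\ \big(\operatorname{conv}\{Y(\beta,z):z\in F\}+\varepsilon D^2\mathbb B\big).$$

The first set is described by multiplying the constant terms in a description of $K$ by $t$. Hence

$$\operatorname{size}(K(\beta,F))\le\operatorname{size}(K)+3D.$$

By (3.3), $K(\beta,F)$ contains $X(\beta,z)$ whenever $z\in F$ and $(\beta,z)\in S$.

**Lemma 4.4:** For every $x\in K(\beta,F)$ there are a distribution $\pi$ on $\{z\in F:(\beta,z)\in S\}$ and numbers $\mu_a\ge0$ $(a\in S)$ such that

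$$\|x^\beta-\mathbf E_\pi(1,z)\|\le\varepsilon D^3, \tag{4.2}$$

and, for every block $\beta'=(1-\sigma,\tau)$,

$$\Big\|x^{\beta'}+\varepsilon\,\mathbf E_\pi\Phi^\tau(z)-\sum_{z:\,(\beta',z)\in S}\mu_{(\beta',z)}(1,z)\Big\|\le\varepsilon^2D^5. \tag{4.3}$$

**Proof:** By (4.1), we may write

$$x=\sum_{a\in S}\mu_aX(a)+r,\qquad \mu\ge0,\qquad \sum\mu_a\le2,\qquad \|r\|\le\varepsilon^2.$$

By (3.3), the vector $\sum\mu_aY(a)$ is within $3\varepsilon D^2$ of $x$. It is therefore within $4\varepsilon D^2$ of some $\bar x\in\operatorname{conv}\{Y(\beta,z):z\in F\}$. Applying $\omega$ gives $|\sum\mu_a-1|\le4\varepsilon D^2$.

Call the labels in $\{\beta\}\times F$ *good*. Consider the linear form $\sum_{\beta''\ne\beta}x_0^{\beta''}$. If $F$ is a proper subcube, add to it the homogeneous Hamming distance from $b$ on the window $W_j$ of block $\beta$. This form has coefficients of magnitude at most $N$. It vanishes at $\bar x$ and at the good $Y(a)$, and it is at least 1 at all other $Y(a)$. The labels that are not good therefore have total weight at most $4\varepsilon D^2N$.

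Let $\pi$ be the normalized restriction of $\mu$ to the good labels. The last two bounds give $\|\mu-\pi\|\le12\varepsilon D^2N$. The left side of (4.2) is then at most

$$3\varepsilon D^2+12\varepsilon D^2N(N+1)\le\varepsilon D^3.$$

Block $\beta'$ receives $(1,z)$ from each label $(\beta',z)$, receives $-\varepsilon\Phi^\tau(z)$ from each label of side $\sigma$, and receives nothing from other labels. Since $\|\Phi^\tau(z)\|\le D^2$, the left side of (4.3) is at most $\varepsilon^2+\varepsilon D^2\|\mu-\pi\|\le\varepsilon^2D^5$. ∎

Call $b\in\{0,1\}^w$ *heavy* for $(\beta,j)$ if at least $2^w$ labels $(\beta,z)\in S$ have $z|_{W_j}=b$. The next lemma shows that a heavy value forces hiding vertices into $S$.

**Lemma 4.5:** Suppose that $\operatorname{size}(K)+3D<2^{c_4n}$. Let $b$ be heavy for $(\beta,j)$, where $\beta$ has side $\sigma$. Then there is a pair $p$ outside $W_j$ such that

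$$\big((1-\sigma,(j,p,s)),\ \psi_s(b)\big)\in S\qquad\text{for every } s. \tag{4.4}$$

**Proof:** Let $F=\{z:z|_{W_j}=b\}$. We have $\sum_{i\le n}\binom Ni\le(e\ell^2)^n<2^w$. The vectors $z\in F$ with $(\beta,z)\in S$ therefore shatter a set $I$ of $n$ coordinates, necessarily disjoint from $W_j$.

Suppose that (4.4) fails for every pair $p=\{i,i'\}\subseteq I$. For each such pair choose a failing $s$, and write

$$\tau=(j,p,s),\qquad \beta'=(1-\sigma,\tau),\qquad v=\psi_s(b).$$

Thus $(\beta',v)\notin S$. With $\Lambda$ as in (3.2), define the affine map

$$\rho^p(x)=-x^{\beta'}/\varepsilon-\Lambda(x_i^\beta+x_{i'}^\beta).$$

At $x=X(\beta,z)$ with $z\in F$, its value is $z_iz_{i'}(1,v)$. These points therefore satisfy $H_v(\rho^p(x))=0$. Let $K'$ be the subset of $K(\beta,F)$ on which this equation holds for every pair $p\subseteq I$.

Take $x\in K'$, with $\pi$ and $\mu$ as in Lemma 4.4. Relations (3.2), (4.2) and (4.3) give

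$$\rho^p(x)=\mathbf E_\pi[z_iz_{i'}]\,(1,v)-g+r,$$

where

$$g=\frac1\varepsilon\sum_{z:\,(\beta',z)\in S}\mu_{(\beta',z)}(1,z),\qquad \|r\|\le2\varepsilon D^5 .$$

Every $z$ in this sum differs from $v$. Applying $H_v$ therefore gives

$$0\le g_0\le H_v(g)=H_v(r)\le2\varepsilon D^5N.$$

It follows that

$$\big|\rho_0^p(x)-\mathbf E_\pi[z_iz_{i'}]\big|\le\varepsilon D^6\le n^{-2}.$$

The same distribution $\pi$ serves for all pairs, and by (4.2) it also approximates the coordinates $x_i^\beta$. Since $I$ is shattered, the image of $K'$ under

$$x\mapsto\big((x_i^\beta)_{i\in I},\ (\rho_0^p(x))_{p\subseteq I}\big)$$

satisfies both hypotheses of Lemma 4.3. Its size is at most $\operatorname{size}(K)+3D$, a contradiction. ∎

**Theorem 4.6:** There is a constant $c\in(0,1)$ such that, if $2^{3w}\le|S|\le2^{4w}$ and (4.1) holds, then $\operatorname{size}(K)\ge2^{cn}$.

**Proof:** We may assume that $\operatorname{size}(K)+3D<2^{c_4n}$. Some block $\beta$, say of side $\sigma$, contains at least $2^{3w}/D$ labels of $S$.

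At most $\ell\,2^{2w}$ of these labels have a non-heavy value in some window. If every window had fewer than $2^{2n}$ heavy values, at most $2^{2n\ell}=2^{2w}$ further labels could exist. This is impossible, because $(\ell+1)2^{2w}<2^{3w}/D$. Hence some window $W_j$ has at least $2^{2n}$ heavy values.

Apply Lemma 4.5 to each of them. There are fewer than $N^2$ pairs, so one pair $p$ satisfies (4.4) for all $b$ in a set $U$ with $|U|\ge2^n$. By Lemma 3.2, choose $s$ so that $L_s(U)$ shatters a set $J$ with $|J|\ge n/10$. For $\beta'=(1-\sigma,(j,p,s))$ we then have

$$(\beta',\psi_s(b))\in S\qquad\text{for all } b\in U.$$

Let $E=\{k:e_k\subseteq J\}$ and $M=|E|$. By Lemma 3.1(ii), $M\ge250w$. Since $J$ is shattered, the restrictions $\psi_s(b)|_E$, $b\in U$, form the entire subspace

$$C=\Big\{\big(\textstyle\sum_{i\in e_k}\xi_i\big)_{k\in E}:\ \xi\in\mathbb F_2^J\Big\}.$$

This subspace is $\lfloor\kappa n\rfloor$-wise uniform by Lemma 3.1(i). Put $Z=\{z|_E:(\beta',z)\in S\}$. Then $|Z||C|\le2^{4w+n}\le2^{M/6}$.

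Project $K(\beta',\{0,1\}^N)$ onto the coordinates $E$ of block $\beta'$. The projection contains $C$, and by (4.2) it lies within $\varepsilon D^3\le1/8$ of $\operatorname{conv}Z$. Lemma 4.2 now gives

$$\operatorname{size}(K)+3D\ge2^{c_3\lfloor\kappa n\rfloor}.\qquad∎$$

## 5. Branching and Bounds on y

A branching tree must pass through the range of cardinalities in Theorem 4.6.

**Proof of Theorem 1.1:** Part (a) is Theorem 3.4. For (b), the set at the root has at least $2^N>2^{4w}$ points. Move repeatedly to a child whose set is largest, and stop at the first node $\nu$ with $|S_\nu|\le2^{4w}$. Each step divides the cardinality by at most $2^n$, so $|S_\nu|\ge2^{3w}$. Apply Theorem 4.6, noting that $\varepsilon^2=D^{-14}$. ∎

We can now return to the property established in [13] for economy-of-scale models. Its failure does not depend on allowing the value $+\infty$.

**Corollary 5.1:** The continuous piecewise-linear function $f(x)=\min_{v\in V}\|x-v\|$ on $\mathbb R^D$ has a relaxation-optimal MIMM of size polynomial in $n$. Every MIMM for $f$ that is relaxation-optimal under all integer bounds on its integer variables has $2^{\Omega(n)}$ variables and constraints in total. This holds even with real coefficients and unbounded general integer variables.

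**Proof:** Minimize $\|x-x'\|$ over $x'$ in the formulation of Theorem 3.4. The relaxation has value $\operatorname{dist}(x,\operatorname{conv}V)$. This is the envelope of $f$. Indeed, if $x=\sum\lambda_vv+r$, where $\lambda$ is a probability vector, then every convex $g\le f$ satisfies $g(x)\le\sum\lambda_vf(v+r)\le\|r\|$.

Now take a MIMM with the stated property. Choose an optimal $y$ for each $v\in V$, and bound the integer variables by a box containing all these choices. Bisect the box until all integer variables are fixed. Let $f_\nu\ge f$ be the value function at node $\nu$, and let $S_\nu$ be its zero set. These sets form a branching tree for $V$. Let $\nu$ be the node found in the proof of Theorem 1.1.

The function $f_\nu$ is a minimum of finitely many polyhedral functions, so it is lower semi-continuous. Choose $r>0$ such that $f_\nu\ge r$ within distance $r$ of each point of $V\setminus S_\nu$. Given $x$, let $v$ be a nearest point of $V$. If $v\in S_\nu$, then $f_\nu(x)\ge\operatorname{dist}(x,S_\nu)$. Otherwise $f_\nu(x)\ge\max\{r,\|x-v\|\}$. In both cases,

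$$\operatorname{dist}(x,\operatorname{conv}S_\nu)\le(1+\operatorname{diam}V/r)\,f_\nu(x).$$

The left side is convex, so the envelope of $f_\nu$ vanishes exactly on $\operatorname{conv}S_\nu$. Adding $cy\le0$ to the relaxation at $\nu$ therefore describes $\operatorname{conv}S_\nu$. This description uses the original constraints, two bounds per integer variable, and one more inequality. Theorem 1.1(b) completes the proof. ∎

A further consequence concerns linear programming alone. An *extension* of a polytope $P$ is a polytope that maps affinely onto $P$. A vertex of the extension is *hidden* if its image is not a vertex of $P$. Pashkovich and Weltge [14] showed that the smallest extensions may be forced to have hidden vertices. They asked whether hidden vertices can always be avoided with a polynomial increase in the number of facets.

**Corollary 5.2:** The polytope $\operatorname{conv}V$ has an extension with polynomially many facets, but every extension without hidden vertices has at least $2^{cn}$ facets.

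**Proof:** For the first statement, use the linear description in Theorem 3.4, adding bounds large enough to retain a preimage of each point of $V$.

For the second, consider an extension without hidden vertices that has $m\le2^n$ facets. To each face assign the set of images of its vertices. A face of positive dimension has at most $m$ facets, and these cover its vertices. Passing repeatedly to facets therefore gives a branching tree for $V$. Each $\operatorname{conv}S_\nu$ is the image of a face, and so has size at most $m$. Theorem 1.1(b) gives $m\ge2^{cn}$. ∎

Exponential separations were previously known for other restrictions on an extension, such as the requirement that it be a simple polytope [11].

## 6. Conclusion

A set with a compact relaxation-optimal formulation has been shown to admit no branching tree of moderate degree whose nodes all have compact tight relaxations. The obstruction is that every subset of intermediate cardinality has a difficult convex hull. It cannot be removed by other integer variables, other disjunctions, or semidefinite constraints. For functions of one variable with bounded rational 0-1 models, tightness can be maintained along a prescribed branching order.

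These results concern formulation size, and do not bound the running time for a particular objective. We do not know whether the obstruction occurs in some fixed dimension, or whether Theorem 2.1 extends to all branching orders simultaneously.

## Appendix A

We prove Lemma 3.1 by the usual random choice. Choose the $N=\ell^2n$ triples independently and uniformly, and put $\kappa=(100\ell^2)^{-2}$.

If $t$ triples sum to zero over $\mathbb F_2$, every element they cover is covered at least twice. They therefore lie in a set of $r=\lfloor3t/2\rfloor$ elements. For $t\le\kappa n$, the probability that some $t$ triples do so is at most

$$\binom Nt\binom nr\Big(\frac rn\Big)^{3t}\le\Big(\frac{eN}t\Big)^te^{3t/2}\Big(\frac{3t}{2n}\Big)^{3t/2}\le\Big(23\,\ell^2\sqrt{t/n}\Big)^t\le4^{-t}.$$

Thus (i) fails with probability at most $1/3$.

A fixed set of at least $n/10$ elements contains a random triple with probability at least $1/2000$. By the Chernoff bound, it contains fewer than $N/4000$ of the triples with probability at most $e^{-N/16000}\le e^{-n}$. Thus (ii) fails with probability at most $(2/e)^n$, and some choice has both properties. ∎

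## Appendix B

We prove Lemma 3.2. The argument is the Reed-Solomon condenser argument of Guruswami, Umans and Vadhan [8], which uses an identity of Guruswami and Rudra [7].

Let $h$ be the least power of 2 with $h\ge2nw$. Put $q=h^2$ and $r=\lfloor n/\log_2q\rfloor$, and let $\zeta$ generate the multiplicative group of $\mathbb F_q$. For $b\in\mathbb F_2^w$ let $f_b(T)=\sum_{i=1}^wb_iT^{i-1}$. For $s\in\mathbb F_q$ define

$$L_s(b)=\big(f_b(s),f_b(\zeta s),\dots,f_b(\zeta^{r-1}s)\big).$$

Written in a basis over $\mathbb F_2$ and padded with zeros, this is a linear map into $\mathbb F_2^n$.

Let $|U|\ge2^n\ge q^r$, and suppose that $|L_s(U)|<h^r/2$ for every $s$. By counting coefficients, there is a nonzero polynomial $Q(T,Z_0,\dots,Z_{r-1})$ that vanishes at all points $(s,L_s(b))$ with $b\in U$, and has degree less than $q/2$ in $T$ and less than $h$ in each $Z_i$. For $b\in U$, the polynomial

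$$Q\big(T,f_b(T),f_b(\zeta T),\dots,f_b(\zeta^{r-1}T)\big)$$

has $q$ roots and degree less than $q/2+rhw\le q$. It is therefore zero.

The polynomial $T^{q-1}-\zeta$ is irreducible, since any root $\alpha$ satisfies $\alpha^{q^i}=\zeta^i\alpha$ and so has $q-1$ conjugates. In the field $\mathbb F_q(\alpha)$ we have $f_b(\zeta^i\alpha)=f_b(\alpha)^{q^i}$. The elements $f_b(\alpha)$, $b\in U$, are distinct, and each is a root of

$$Q\big(\alpha,Z,Z^q,\dots,Z^{q^{r-1}}\big).$$

This polynomial is nonzero, because distinct monomials in the $Z_i$ give distinct powers of $Z$, and their coefficients have degree less than $q-1$ in $\alpha$. Its degree is less than $q^r\le|U|$, a contradiction.

Hence, for some $s$,

$$|L_s(U)|\ge h^r/2>2^{0.47n}\ge\sum_{i\le n/10}\binom ni .$$

Sauer's lemma now gives the required shattered set. ∎
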